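# When Does Online Kernel PCA Need to Hedge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel PCA algorithms draw their subspace at random, and their regret of order $\sqrt T$ is optimal when the feature vectors are arbitrary. We ask what happens once the kernel is fixed. We determine the order of the minimax regret for the Gaussian kernel and all half-integer Matérn kernels, on cubes of every dimension and for every number $r$ of components. On an interval, randomization gives no advantage. There the Gaussian kernel has regret $\Theta(\log T)$ for every $r$. The Matérn kernel of smoothness $\nu=m-\frac12$ has regret $\Theta(\log T)$ for $r\le m$ and $\Theta(T^{j/(2j+2\nu)})$ for $r>m$, where $j=\lfloor (r-1)/m\rfloor$. In two or more dimensions and for $r\ge2$, every continuous strictly positive definite kernel has regret $\Theta(\sqrt T)$, and deterministic algorithms have linear regret. The main tool is a sharp eigengap inequality that holds for all data sets.

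## 1. Introduction

There are two standard ways to choose a subspace online. One is to *follow the leader*, that is, to run offline kernel PCA (Schölkopf et al., 1998) on the past instances. The other is to hedge, by sampling eigenvectors according to a capped softmin of the eigenvalues. Kuzmin and Warmuth (2007) kernelized the second method and proved a relative loss bound for it, leaving the Gaussian kernel without a guarantee. Bounds of this type turned out to be free of the dimension and optimal: the minimax regret for $r$ components and $T$ trials is $\Theta(\sqrt{rT})$ in high dimension (Nie et al., 2013).

The lower bound uses orthogonal instances, which produce a tie between the $r$-th and the $(r+1)$-st eigenvalue. With a kernel, however, the adversary can only play vectors of the form $\phi(x)$. Can it still produce a tie, and if not, how close can it get? For instances in $[0,1]^n$ we obtain the following rates, all tight up to factors independent of $T$. Here $\nu=m-\frac12$ and $j=\lfloor(r-1)/m\rfloor$.

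| Kernel | $n$ | $r$ | Minimax regret | Deterministic minimax regret |
|---|---|---|---|---|
| Gaussian | $1$ | any | $\log T$ | the same |
| Matérn | $1$ | $r\le m$ | $\log T$ | the same |
| Matérn | $1$ | $r>m$ | $T^{j/(2j+2\nu)}$ | the same |
| either | $\ge2$ | $1$ | $\log T$ | the same |
| either | $\ge2$ | $\ge2$ | $\sqrt T$ | $T$ |

For example, the Laplace kernel $e^{-|x-y|}$ has rates $\log T,\ T^{1/3},\ T^{2/5},\ T^{3/7},\dots$ for $r=1,2,3,4,\dots$

Polylogarithmic regret for online PCA was known for stochastic or perturbed stochastic data with an assumed eigengap (see Garber, 2019, and the references there). We assume nothing about the sequence beyond its domain. In general online games, non-unique minimizers are associated with $\sqrt T$ regret and curvature with faster rates (Abernethy et al., 2009; Huang et al., 2017), and our passage from eigengaps to regret follows that pattern. The main work is to find the worst eigengap that a kernel permits. The classical theory of total positivity shows that oscillation kernels have simple eigenvalues (Gantmacher & Krein, 1961; Karlin, 1968). We need a quantitative version that is uniform over data sets and has the right exponent.

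## 2. The Eigengap of Offline Kernel PCA

Throughout, $k$ is a continuous, strictly positive definite kernel with $k(x,x)\le1$ and feature map $\phi$, and instances come from a compact metric space $\mathcal X$. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide positive constants that depend only on $k$, $\mathcal X$ and $r$. We put $q=r-1$.

A *covariance matrix* is a finite sum $\boldsymbol C=\sum_i w_i\phi(x_i)\phi(x_i)^\top$ with distinct $x_i\in\mathcal X$ and $w_i>0$. Its *mass* is $\sum_iw_i$. With eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the loss of offline PCA and the eigengap are

$$L(\boldsymbol C)=\sum_{i>r}\lambda_i,\qquad g(\boldsymbol C)=\lambda_r-\lambda_{r+1}.$$

A *tie* is a covariance matrix with $\lambda_r=\lambda_{r+1}>0$.

In this section $\mathcal X\subseteq[a,b]$, and $k$ is defined and *totally positive* on $[a,b]$. This means that $\det k(Y,Z)\ge0$ for all increasing tuples $Y,Z$ of equal length. For a finite set $Y$, listed in increasing order, let

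$$K(Y)=\det k(Y,Y),\qquad D(Y)=\det k\big((a,Y),(Y,b)\big)\ge0,$$

with $K(\emptyset)=1$ and $D(\emptyset)=k(a,b)$. We start from a finite form of Fredholm's classical expansion of the resolvent.

**Lemma 1.** *Let $w_Y$ be the product of the weights of the points in $Y$. If $\boldsymbol I-z\boldsymbol C$ is invertible, then*

$$\det(\boldsymbol I-z\boldsymbol C)\;\phi(a)^\top(\boldsymbol I-z\boldsymbol C)^{-1}\phi(b)=\sum_{Y}z^{|Y|}w_YD(Y),\tag{1}$$

*where $Y$ ranges over all subsets of the data points.*

*Proof.* Let $\boldsymbol\Phi$ have columns $\sqrt{w_i}\phi(x_i)$, and let $\boldsymbol K=\boldsymbol\Phi^\top\boldsymbol\Phi$. Since $(\boldsymbol I-z\boldsymbol C)^{-1}=\boldsymbol I+z\boldsymbol\Phi(\boldsymbol I-z\boldsymbol K)^{-1}\boldsymbol\Phi^\top$, the left side equals

$$\det\begin{pmatrix}k(a,b)&-z\,\phi(a)^\top\boldsymbol\Phi\\ \boldsymbol\Phi^\top\phi(b)&\boldsymbol I-z\boldsymbol K\end{pmatrix}=\sum_Y(-z)^{|Y|}w_Y\det k\big((a,Y),(b,Y)\big).$$

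Moving the column of $b$ to the last position cancels the sign. □

For a Gaussian process with covariance $k$, the ratio $D(Y)/K(Y)$ is the absolute conditional covariance of the values at $a$ and $b$, given the values on $Y$. It is small when $Y$ screens the two ends from each other. We say that $k$ has *screening exponent* $\alpha\ge0$ if, for every $X\subseteq\mathcal X$ of size $q$ and every $\omega\ge1$, some $Y\subseteq X$ satisfies

$$\omega^{q}K(X)\lesssim\omega^{\alpha}\,\omega^{|Y|}D(Y).\tag{2}$$

If $k(a,b)>0$, then $\alpha=r-1$ is always possible: take $Y=\emptyset$ and use $K(X)\le1$.

**Theorem 1.** *If $k$ is totally positive with screening exponent $\alpha$, then every covariance matrix of mass at most $T$ satisfies*

$$g(\boldsymbol C)\gtrsim \frac{L(\boldsymbol C)^{1+\alpha}}{T^{\alpha}}.\tag{3}$$

*In particular, there are no ties.*

*Proof.* Assume $L=L(\boldsymbol C)>0$. Let $\boldsymbol u_i$ be an orthonormal eigenbasis of $\boldsymbol C$ on the span of the data, $\phi(a)$ and $\phi(b)$. The left side of (1) is the polynomial

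$$\sum_i(\boldsymbol u_i^\top\phi(a))(\boldsymbol u_i^\top\phi(b))\prod_{l\ne i}(1-z\lambda_l).$$

At $z=1/\lambda_r$ all terms with $i\ne r$ vanish. Hence

$$S:=\sum_Y\lambda_r^{-|Y|}w_YD(Y)\le\prod_{l\ne r}|1-\lambda_l/\lambda_r|.$$

The factor with $l=r+1$ is $g/\lambda_r$. The factors with $l>r+1$ have product at most $e^{-(L-\lambda_{r+1})/\lambda_r}\le e^{1-L/\lambda_r}$. The factors with $l<r$ have product at most

$$\lambda_r^{-q}\lambda_1\cdots\lambda_q\le\lambda_r^{-q}\sum_{|X|=q}w_XK(X)=:S',$$

because the last sum is the $q$-th elementary symmetric function of the eigenvalues.

Now apply (2) to each $X$, with $\omega=T/\lambda_r\ge1$. Since $\sum_{X\supseteq Y}w_X\le w_YT^{q-|Y|}$ and all $D(Y)$ are nonnegative,

$$0<S'\lesssim\omega^\alpha\lambda_r^{-q}\sum_{|Y|\le q}(T/\omega)^{q-|Y|}w_YD(Y)\le\omega^\alpha S.$$

Combining these bounds and writing $s=L/\lambda_r$, we get

$$g\gtrsim\lambda_r\,\omega^{-\alpha}e^{s}=\frac{L^{1+\alpha}}{T^\alpha}\cdot\frac{e^s}{s^{1+\alpha}}.$$

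The last fraction is bounded away from zero on $s>0$. □

Note that (3) bounds the gap in terms of the whole tail of the spectrum. This keeps extra logarithms out of the regret bounds.

## 3. Gaussian and Matérn Kernels

These kernels are defined on the whole line. In this section $\mathcal X$ is a compact interval, and we fix $a,b$ with $\mathcal X\subset(a,b)$. Constants may also depend on this choice.

**Lemma 2.** *The Gaussian kernel is totally positive and has screening exponent $0$.*

*Proof.* After rescaling, $k(y,z)=e^{-y^2/2}e^{yz}e^{-z^2/2}$. Let $V(Y)=\prod_{i<l}(y_l-y_i)$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that for $n$-tuples

$$\det(e^{y_iz_l})=c_nV(Y)V(Z)\int e^{\operatorname{tr}(\operatorname{diag}(Y)\,\boldsymbol U\operatorname{diag}(Z)\,\boldsymbol U^*)}d\boldsymbol U,$$

where $c_n>0$ and $d\boldsymbol U$ is the Haar probability measure on the unitary group. This gives total positivity. It also gives $\det k(Y,Z)\asymp V(Y)V(Z)$ for increasing tuples of length at most $r$ in $[a,b]$. Thus $D(X)\asymp V(X)^2\asymp K(X)$, and (2) holds with $Y=X$. □

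After rescaling the line, the Matérn kernel of smoothness $\nu=m-\frac12$, $m\in\{1,2,\dots\}$, is the translation invariant kernel with $k(x,x)=1$ whose Fourier transform is proportional to $(1+\xi^2)^{-m}$. Its feature space is the Sobolev space $H^m(\mathbb R)$. For $Y=(y_1<\dots<y_n)$ define

$$\Delta_p(Y)=\prod_{i=p+1}^n(y_i-y_{i-p}),\qquad\Gamma(Y)=\prod_{p=1}^{m-1}\Delta_p(Y)^2.$$

Empty products equal one, and $\Delta_0(Y)=0$ unless $Y$ is empty.

**Lemma 3.** *The Matérn kernel is totally positive. For $Y\subseteq\mathcal X$ of size at most $r$,*

$$K(Y)\asymp\Gamma(Y)\Delta_m(Y),\qquad D(Y)\asymp\Gamma(Y)\Delta_{m-1}(Y).$$

*Proof.* Let $e(z,s)=e^{s-z}\mathbf 1[s<z]$. Up to a positive constant, $k$ is the composition of $m$ copies of $e$ with $m$ copies of its transpose. For increasing tuples write $Z\succ S$ if $z_{i-1}<s_i<z_i$ for all $i$, with no lower constraint on the first entry. Almost everywhere,

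$$\det e(Z,S)=e^{-\sum_i(z_i-s_i)}\,\mathbf 1[Z\succ S].$$

By the continuous Cauchy–Binet formula (Karlin, 1968), $\det k(Z,\tilde Z)$ is therefore a positive constant times the integral of

$$\exp\Big(-\sum_i(z_i-t_i)-\sum_i(\tilde z_i-t_i)\Big)\tag{4}$$

over all arrays

$$Z\succ S^1\succ\dots\succ S^{m-1}\succ(t_i),\qquad \tilde Z\succ\tilde S^1\succ\dots\succ\tilde S^{m-1}\succ(t_i).$$

This proves total positivity. For $K(Y)$ we have $z_i=\tilde z_i=y_i$, $1\le i\le n$. For $D(Y)$ we have $z_i=y_i$ and $\tilde z_i=y_{i+1}$, $0\le i\le n$, where $y_0=a$ and $y_{n+1}=b$.

*Upper bounds.* Whenever the endpoints exist, interlacing confines $s_i^p$ to $(z_{i-p},z_i)$ and $\tilde s_i^p$ to $(\tilde z_{i-p},\tilde z_i)$. It confines $t_i$ to $(y_{i-m},y_i)$ for $K$, and to $(y_{i-m+1},y_i)$ for $D$. Keep those intervals whose endpoints are both in $Y$. The product of their lengths is the claimed expression. Each remaining variable lies in $[t_i,z_i]$ or in $[t_i,\tilde z_i]$. So (4) is at most the product, over these variables, of $e^{-d/m}$, where $d$ is the distance to the upper endpoint. This product integrates to a constant.

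*Lower bounds.* We place a box inside the region, centered at the knot averages familiar from spline theory. Put $y_i=a+i$ for $i\le0$. Let $\mu_i^p$ be the mean of $y_{i-p},\dots,y_i$, and let $d_i^p=y_i-y_{i-p}$. For $1\le p\le m$,

$$\mu_i^{p-1}-\mu_i^p=\frac{\mu_i^{p-1}-y_{i-p}}{p+1}\ge\frac{d_i^p}{p(p+1)},$$

and symmetrically $\mu_i^p-\mu_{i-1}^{p-1}\ge d_i^p/(p(p+1))$. Let $J_i^p$ be the interval with center $\mu_i^p$ and radius $d_i^p/(5m^2)$. Since $d_{i-1}^{p-1}$ and $d_i^{p-1}$ are at most $d_i^p$, the interval $J_i^p$ lies strictly between $J_{i-1}^{p-1}$ and $J_i^{p-1}$.

For $K$, take $s_i^p,\tilde s_i^p\in J_i^p$ and $t_i\in J_i^m$. For $D$ with $m\ge2$, take $s_i^p\in J_i^p$ and $\tilde s_i^p\in J_{i+1}^p$, subject to the following:

- $s_i^{m-1}$ lies in the upper third of $J_i^{m-1}$;
- $t_i$ lies in the middle third of $J_i^{m-1}$;
- $\tilde s_i^{m-1}$ lies in the lower third of $J_{i+1}^{m-1}$.

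All these arrays interlace, and (4) is $\gtrsim1$ on them. Every $d_i^p$ with $p\ge1$ and an endpoint outside $Y$ is $\asymp1$, so the boxes have the claimed volumes. For $D$ with $m=1$ only $Y=\emptyset$ needs a lower bound, and $D(\emptyset)=k(a,b)>0$. □

So screening is caused by tight groups of $m$ points. A set of $r-1$ points contains at most $j=\lfloor(r-1)/m\rfloor$ disjoint groups of this size, which explains the next exponent.

**Lemma 4.** *The Matérn kernel has screening exponent $\alpha=j/(2m-1)$.*

*Proof.* Given $X$ and $\omega$, let $\delta=\omega^{-1/(2m-1)}\le1$. For $Y\subseteq X$ define

$$B(Y)=\Gamma(Y)\prod_{i=m}^{|Y|}(\delta+y_i-y_{i-m+1}).$$

A *$p$-window* of a set consists of $p$ consecutive points of it.

We first show that $K(X)\lesssim\delta^{-j}B(X)$. For a window of $X$, let $h$ be the largest distance between neighbors in it, with $h=0$ for a single point. The length of the window is $\asymp h$. Let $N_p(\tau)$ count the $p$-windows with $h<\tau$, and let $\Lambda=1+b-a$. Then

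$$\sum_{p\text{-windows}}\ln\frac{\Lambda}{\max(\delta,h)}=\int_\delta^\Lambda N_p(\tau)\frac{d\tau}\tau.$$

Cut $X$ between all neighbors at distance at least $\tau$. The difference $N_m(\tau)-N_{m+1}(\tau)$ is the number of pieces with at least $m$ points, so it is at most $j$. Subtracting the identities for $p=m$ and $p=m+1$ gives

$$\Delta_m(X)\lesssim\prod_{(m+1)\text{-windows}}\max(\delta,h)\lesssim\delta^{-j}\prod_{m\text{-windows}}\max(\delta,h).$$

The first claim now follows from Lemma 3.

Next suppose that $Y$ has an $m$-window of length at most $\delta$, and let $y$ be a point of it. For each $p\le m$, set aside one $p$-window that contains $y$ and lies in this short window. Match the other $p$-windows of $Y$, in order, with the $p$-windows of $Y\setminus\{y\}$. A window that comes before the one set aside keeps its left endpoint, and its right endpoint can only move right. Later windows behave symmetrically. So no window is longer than its partner, and

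$$B(Y)\le\delta^{2(m-1)}\cdot2\delta\cdot B(Y\setminus\{y\})=\frac2\omega B(Y\setminus\{y\}).$$

Starting from $X$, delete points in this way until no short $m$-window is left. The final set $Y$ has $B(Y)\lesssim\Gamma(Y)\Delta_{m-1}(Y)\lesssim D(Y)$. Hence $K(X)\lesssim\delta^{-j}\omega^{|Y|-q}D(Y)$, which is (2). □

## 4. The Online Algorithm and Its Relative Loss Bounds

In trial $t$ the learner chooses a projection $\boldsymbol P^t$ of rank at most $r$. It then receives $x^t\in\mathcal X$ and incurs loss $\ell(\boldsymbol P^t,x^t)$, where

$$\ell(\boldsymbol P,x)=\phi(x)^\top(\boldsymbol I-\boldsymbol P)\phi(x).$$

Let $\boldsymbol C^t=\sum_{s<t}\phi(x^s)\phi(x^s)^\top$ and $L^t=L(\boldsymbol C^t)$, so that $0\le L^{t+1}-L^t\le1$. The regret is the expected total loss minus $L^{T+1}$. We write $R_T$ for the infimum over algorithms of the largest regret on a sequence of length $T$, and $R_T^{\rm det}$ for the infimum over deterministic algorithms.

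We use the algorithm of Kuzmin and Warmuth (2007) as a subroutine. In $\mathbb R^N$ it samples $r$ eigenvectors of $\boldsymbol C^t$ so that

$$\mathbb E[\boldsymbol I-\boldsymbol P^t]=(N-r)\operatorname{cap}\big(\exp(-\eta\boldsymbol C^t)/Z\big),$$

where $Z$ normalizes the trace and the eigenvalues are capped at $1/(N-r)$. For instances of norm at most one and offline loss $L$, their Theorem 1 bounds its expected loss by

$$\frac{\eta L+(N-r)\ln\frac N{N-r}}{1-e^{-\eta}}.$$

As Nie et al. (2013) observed, the second term of the numerator is at most $r$. Since $\eta/(1-e^{-\eta})\le1+\eta$, the regret is at most $\eta L+r/\eta+r$.

In our feature space we run this algorithm with $N=(r+1)T$. We pad the spectrum with zeros and discard any sampled eigenvector of eigenvalue zero. For the analysis, embed the sequence isometrically in $\mathbb R^N$. The null space of $\boldsymbol C^t$ has dimension at least $rT$, and on it $\mathbb E\boldsymbol P^t$ is a multiple of the identity with trace at most $r$. So discarding costs at most $1/T$ per trial. On every prefix with offline loss $L$, the regret is thus at most

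$$\eta L+r/\eta+r+1.\tag{5}$$

In particular, $R_T=O(\sqrt T)$ for every kernel.

By (3), the adversary cannot raise the offline loss without opening an eigengap. Algorithm 1 therefore hedges only at the beginning. Both of its branches need only the eigendecomposition of the kernel matrix.

> **Algorithm 1** Hedge, Then Follow the Leader
>
> **Input:** dimension $r$, horizon $T$, threshold $\theta\ge1$
>
> **for** $t=1$ to $T$ **do**
> 1. Eigendecompose the kernel matrix of $x^1,\dots,x^{t-1}$ and compute $L^t$.
> 2. If $L^t\le\theta$, sample $\boldsymbol P^t$ by the capped softmin with $\eta=\theta^{-1/2}$.
> 3. Otherwise let $\boldsymbol P^t$ project onto the top $r$ eigenvectors of $\boldsymbol C^t$.
> 4. Receive $x^t$ and incur loss $\ell(\boldsymbol P^t,x^t)$.

**Theorem 2.** *Assume (3). If $\alpha>0$, then Algorithm 1 with $\theta=T^{2\alpha/(1+2\alpha)}$ has regret $O(T^{\alpha/(1+2\alpha)})$. If $\alpha=0$, then following the leader in all trials has regret $O(\log(2+L^{T+1}))$.*

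*Proof.* The regret is the expected sum of $\rho^t=\ell(\boldsymbol P^t,x^t)-(L^{t+1}-L^t)$. Consider a trial in which we follow the leader and $g=g(\boldsymbol C^t)\ge4$. Let $\boldsymbol P$ and $\boldsymbol Q$ be the rank $r$ leaders before and after the trial, let $d=\|\boldsymbol P-\boldsymbol Q\|_F$, and let $\ell=\ell(\boldsymbol P,x^t)$. Expanding in the eigenbasis of $\boldsymbol C^t$ gives

$$\operatorname{tr}((\boldsymbol P-\boldsymbol Q)\boldsymbol C^t)\ge g\,(r-\operatorname{tr}(\boldsymbol P\boldsymbol Q))=gd^2/2.$$

Also $\ell(\boldsymbol Q,x^t)\ge\ell-2d\sqrt\ell$. The two left sides add up to $L^{t+1}-L^t$. Therefore $\rho^t\le2d\sqrt\ell-gd^2/2\le2\ell/g$. As $g\ge4$, this implies $\ell\le2(L^{t+1}-L^t)$, and so

$$\rho^t\le4(L^{t+1}-L^t)/g.$$

Suppose that $\theta\ge1$ is large enough for (3) to give $g\ge4$ whenever $L^t>\theta$. In those trials $L^{t+1}\le2L^t$, so their total contribution is

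$$\lesssim T^\alpha\int_\theta^{\max(\theta,L^{T+1})}\frac{dL}{L^{1+\alpha}}.\tag{6}$$

The other trials form a prefix with offline loss at most $\theta+1$.

For $\alpha>0$ the stated threshold has $\theta^{1+\alpha}/T^\alpha=\sqrt\theta$, so it is large enough once $T$ exceeds a constant. The prefix contributes $O(\sqrt\theta)$ by (5). The bound (6) is $O((T/\theta)^\alpha)=O(\sqrt\theta)$ as well.

For $\alpha=0$ a constant $\theta$ suffices, and (6) is $O(\log(2+L^{T+1}))$. It remains to bound the loss of the leader on the prefix. We use the potential $\sum_i\theta\lambda_i/(\theta+\lambda_i)$ of $\boldsymbol C^t$. With $\phi=\phi(x^t)$, the Sherman–Morrison formula shows that it increases by

$$\frac{\theta^2\phi^\top(\theta\boldsymbol I+\boldsymbol C^t)^{-2}\phi}{1+\phi^\top(\theta\boldsymbol I+\boldsymbol C^t)^{-1}\phi}\ge\frac{\ell(\boldsymbol P^t,x^t)}8,$$

because $\lambda_i\le\theta$ for $i>r$. At the end of the prefix the potential is at most $r\theta+\theta+1=O(1)$. □

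Algorithm 1 is randomized, but without ties randomization can be removed altogether. The proof is the complete class argument of statistical decision theory. It is not meant to be efficient.

**Lemma 5.** *Suppose that $\mathcal X$ has more than $r$ points and there are no ties. For every $\varepsilon>0$ and every $\boldsymbol M$ with $\boldsymbol 0\preceq\boldsymbol M\preceq\boldsymbol I$ and $\operatorname{tr}\boldsymbol M\le r$, some rank $r$ projection $\boldsymbol P$ satisfies*

$$\ell(\boldsymbol P,x)\le\ell(\boldsymbol M,x)+\varepsilon\quad\text{for all }x\in\mathcal X.$$

*Consequently $R_T^{\rm det}=R_T$.*

*Proof.* Let $0<\gamma<\frac12$. Choose a finite $F\subseteq\mathcal X$ with more than $r$ points such that $\phi(F)$ is a $\gamma$-net of $\phi(\mathcal X)$. Consider the bilinear game with payoff $\mathbb E_{x\sim p}[\ell(\boldsymbol Q,x)-\ell(\boldsymbol M,x)]$. The minimizer picks $\boldsymbol Q$ on the span of $\phi(F)$ with $\boldsymbol 0\preceq\boldsymbol Q\preceq\boldsymbol I$ and trace $r$. The maximizer picks a distribution $p$ on $F$ with all probabilities at least $\gamma/|F|$.

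Some feasible $\boldsymbol Q$ dominates the compression of $\boldsymbol M$ to this span, so the value is at most zero. Let $(\boldsymbol P,p^*)$ be a saddle point. The covariance matrix of $p^*$ has rank greater than $r$ and is not a tie. Its unique best response $\boldsymbol P$ is therefore the projection onto its top $r$ eigenvectors.

Testing $\boldsymbol P$ against the mixture of a point mass with weight $1-\gamma$ and the uniform distribution with weight $\gamma$ gives $\ell(\boldsymbol P,x)-\ell(\boldsymbol M,x)\le2\gamma$ on $F$. Both losses are 2-Lipschitz in $\phi(x)$, so the difference is at most $6\gamma$ on $\mathcal X$.

For the last claim, apply this in each trial to $\boldsymbol M=\mathbb E\boldsymbol P^t$, which is a function of the past instances, and let $\varepsilon\to0$. □

## 5. Matching Lower Bounds

We need two general lower bounds, both in the spirit of Abernethy et al. (2009). The first turns a near tie into regret.

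**Lemma 6.** *Let a finitely supported distribution have a covariance matrix with eigengap $g$ and eigenvectors $\boldsymbol u_i$. Let $x$ be an atom of probability $p$, and let $\beta$ be the squared length of the projection of $\phi(x)$ onto $E=\operatorname{span}(\boldsymbol u_r,\boldsymbol u_{r+1})$. If $g\le\beta/2$ and $\beta^2pT\ge4$, then*

$$R_T\ge\beta\sqrt{pT}/12-gT.$$

*In particular, a tie implies $R_T=\Omega(\sqrt T)$.*

*Proof.* Draw the instances independently. Let $\boldsymbol v,\boldsymbol v'$ be an orthonormal basis of $E$ with $\boldsymbol v'\perp\phi(x)$, and put $\xi_t=(\boldsymbol v^\top\phi(x^t))^2-(\boldsymbol v'^\top\phi(x^t))^2$. The learner's expected gain $\phi(x^t)^\top\boldsymbol P^t\phi(x^t)$ is at most $\lambda_1+\dots+\lambda_r$ per trial. Compare it with the better of the two subspaces obtained by adding $\boldsymbol v$ or $\boldsymbol v'$ to $\boldsymbol u_1,\dots,\boldsymbol u_{r-1}$. Since $|\mathbb E\xi_t|\le g$, this gives

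$$R_T\ge\tfrac12\mathbb E\Big|\sum_t\xi_t\Big|-\tfrac12gT\ge\tfrac12\mathbb E|U|-gT,\qquad U=\sum_t(\xi_t-\mathbb E\xi_t).$$

At the atom we have $\xi_t=\beta$, so $\sigma^2:=\mathbb EU^2\ge\beta^2pT/4\ge1$. Also $\mathbb EU^4\le3\sigma^4+4\sigma^2\le7\sigma^4$. Hölder's inequality yields $\mathbb E|U|\ge\sigma/\sqrt7$, and the bound follows. A tie, normalized to mass one, has $g=0$ and an atom with $\beta>0$. □

**Lemma 7.** *If $\mathcal X$ has more than $r$ points, then $R_T=\Omega(\log T)$.*

*Proof.* Fix $r+1$ points. For a distribution $p$ on them, let $f(p)$ be the eigenvalue $\lambda_{r+1}$ of its covariance matrix. This is the least expected loss of a projection under $p$. The function $f$ is continuous and concave, zero on the boundary of the simplex and positive inside. By Lemma 6 we may assume that there are no ties, so $f$ is smooth inside. It is not affine, so its Hessian along the simplex is negative semidefinite and nonzero throughout some closed ball $\mathcal B$ in the interior.

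Generate the instances by a Pólya urn that starts with one ball for each point. Let $p^t$ be its composition after $t$ draws. The expected loss of the learner in trial $t$ is at least $\mathbb Ef(p^{t-1})$, and the offline loss is at most $(T+r+1)f(p^T)$. Summation by parts gives

$$R_T\ge\sum_{t=1}^Tt\;\mathbb E\big[f(p^{t-1})-f(p^t)\big]-(r+1).$$

The sequence $p^t$ is a martingale, so each difference has nonnegative conditional expectation. Given $p^{t-1}=p\in\mathcal B$, the increment has size $O(1/t)$ and covariance $(\operatorname{diag}(p)-pp^\top)/(t+r+1)^2$, which is positive definite along the simplex. By Taylor's theorem the conditional expectation of the difference is then $\gtrsim t^{-2}$ for large $t$. The law of $p^t$ tends to the uniform law on the simplex, so $\Pr(p^{t-1}\in\mathcal B)\gtrsim1$ for large $t$. The sum is therefore $\Omega(\log T)$. □

We can now settle the interval. The hard distribution for the Matérn kernel has two light points at the ends, with $j$ heavy clusters between them. The clusters almost decouple the ends, much as a barrier produces nearly equal levels in a double well.

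**Theorem 3.** *Let $\mathcal X$ be a compact interval of positive length.*

1. *For the Gaussian kernel and every $r\ge1$, $R_T=\Theta(\log T)$.*
2. *For the Matérn kernel with $\nu=m-\frac12$ and $j=\lfloor(r-1)/m\rfloor$,*

$$R_T=\begin{cases}\Theta(\log T)&\text{if }j=0,\\ \Theta\big(T^{j/(2j+2\nu)}\big)&\text{if }j\ge1.\end{cases}$$

*In all cases $R_T^{\rm det}=R_T$. The logarithmic rates are attained by following the leader.*

*Proof.* For $\alpha=j/(2m-1)$ we have $\alpha/(1+2\alpha)=j/(2j+2\nu)$. Theorems 1 and 2 and Lemmas 2, 4, 5 and 7 give everything except the lower bound for $j\ge1$.

For this bound let $a,b$ be the endpoints of $\mathcal X$, and fix $j+1$ distinct interior sites. Let $\delta>0$ be small. Place a cluster of $m$ points with spacing $\delta$ at each of the first $j$ sites, and one of $q-jm<m$ points with spacing $\delta$ at the last site. Call the resulting set of $q$ points $X$, and put

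$$\omega=\delta^{-(2m-1)},\qquad\boldsymbol H=\omega\sum_{x\in X}\phi(x)\phi(x)^\top.$$

Lemma 3 applies on a fixed compact subinterval of $(a,b)$ that contains $X$.

*The ends decouple.* If $Y\subseteq X$ has $s_l$ points in cluster $l$, then $\Gamma(Y)\asymp\prod_l\delta^{s_l(s_l-1)}$ and $\Delta_m(Y)\asymp1$. Hence

$$\omega^{|Y|}K(Y)\asymp\prod_l\delta^{-s_l(2m-s_l)}.$$

The integers $s(2m-s)$ increase strictly for $0\le s\le m$, so

$$\omega^{|Y|}K(Y)\lesssim\delta^{q-|Y|}\,\omega^qK(X).\tag{7}$$

The set $Y$ contains at least $j-(q-|Y|)$ whole clusters of size $m$, and each of them contributes a factor $O(\delta)$ to $\Delta_{m-1}(Y)$. With (7) this gives

$$\omega^{|Y|}D(Y)\lesssim\delta^{j}\,\omega^qK(X).\tag{8}$$

The $q$ nonzero eigenvalues of $\boldsymbol H$ have product $\omega^qK(X)$. By (7) with $|Y|=q-1$, their reciprocals sum to $O(\delta)$. Thus $|\det(\boldsymbol I-\boldsymbol H)|\asymp\omega^qK(X)$, and

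$$\boldsymbol G:=(\boldsymbol I-\boldsymbol H)^{-1}=\boldsymbol I-\boldsymbol\Pi+O(\delta)$$

in operator norm, where $\boldsymbol\Pi$ projects onto the span of $\phi(X)$. Lemma 1 with $z=1$, together with (8), now shows that

$$|\phi(a)^\top\boldsymbol G\phi(b)|\lesssim\delta^j.\tag{9}$$

*A near tie.* The space $H^m(\mathbb R)$ contains a fixed smooth function that equals one at $a$ and vanishes at $b$ and near all sites. It also contains one with the roles of $a$ and $b$ exchanged. Taking inner products with these two functions shows that

$$\|(\boldsymbol I-\boldsymbol\Pi)(s\phi(a)+s'\phi(b))\|\asymp|s|+|s'|.$$

So the vectors $\boldsymbol f_a=\boldsymbol G\phi(a)$ and $\boldsymbol f_b=\boldsymbol G\phi(b)$ satisfy $\|s\boldsymbol f_a+s'\boldsymbol f_b\|\asymp|s|+|s'|$. Moreover, the weights $w_a=1/(\phi(a)^\top\boldsymbol f_a)$ and $w_b=1/(\phi(b)^\top\boldsymbol f_b)$ are positive and $\asymp1$. Let

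$$\boldsymbol C=\boldsymbol H+w_a\phi(a)\phi(a)^\top+w_b\phi(b)\phi(b)^\top.$$

Then $(\boldsymbol C-\boldsymbol I)\boldsymbol f_a=w_b\,(\phi(b)^\top\boldsymbol G\phi(a))\,\phi(b)$, and symmetrically for $\boldsymbol f_b$. By (9), $\|(\boldsymbol C-\boldsymbol I)\boldsymbol f\|\lesssim\delta^j\|\boldsymbol f\|$ on the plane spanned by these two vectors. Hence $\boldsymbol C$ has two eigenvalues within $O(\delta^j)$ of one.

The matrix $\boldsymbol C$ has rank $r+1$, and its top $r-1$ eigenvalues are $\gtrsim1/\delta$ because $\boldsymbol C\succeq\boldsymbol H$. So the two eigenvalues near one are $\lambda_r$ and $\lambda_{r+1}$. All other eigenvalues are at distance at least one from one. It follows that $\boldsymbol f_a$ lies within $O(\delta^j)$ of $\operatorname{span}(\boldsymbol u_r,\boldsymbol u_{r+1})$. Since $\phi(a)^\top\boldsymbol f_a\asymp1$, the projection of $\phi(a)$ onto this plane has length $\gtrsim1$.

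*The regret.* Divide $\boldsymbol C$ by its mass, which is $\asymp\omega$. For the atom $a$ we obtain $p\asymp1/\omega$, $\beta\asymp1$ and $g\lesssim\delta^j/\omega=\omega^{-1-\alpha}$. Choose $\omega=AT^{1/(1+2\alpha)}$ with a constant $A$. For large $T$, Lemma 6 applies and gives

$$R_T\ge\big(c_1A^{-1/2}-c_2A^{-1-\alpha}\big)\,T^{\alpha/(1+2\alpha)},$$

with $c_1,c_2>0$ independent of $A$. The bracket is positive for large $A$. □

The matrix $\boldsymbol C$ has $L\asymp1$, mass $\asymp\omega$ and $g\lesssim\omega^{-\alpha}$, so the exponent in (3) is sharp as well. Recall also that every totally positive kernel with $k(a,b)>0$ has screening exponent $r-1$. All such kernels therefore have regret $O(T^{(r-1)/(2r-1)})$ for $r\ge2$, and the Laplace kernel attains the worst rate among them.

## 6. Domains of Higher Dimension

For one component the dimension plays no role. Suppose that $k\ge\kappa>0$ on $\mathcal X\times\mathcal X$, as holds for Gaussian and Matérn kernels on compact sets. Hopf (1963) proved that if an integral operator has kernel values in $[\kappa,1]$, then every eigenvalue other than $\lambda_1$ has modulus at most $\frac{1-\kappa}{1+\kappa}\lambda_1$. This applies to the kernel matrix with any weights. Its Rayleigh quotient at $(\sqrt{w_i})_i$ shows that $\lambda_1$ is at least $\kappa$ times the mass, and hence at least $\kappa L$. So (3) holds with $r=1$ and $\alpha=0$. If $\mathcal X$ has at least two points, Theorem 2 and Lemmas 5 and 7 give $R_T^{\rm det}=R_T=\Theta(\log T)$.

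For two or more components there is a topological obstruction. A *tripod* is a homeomorphic copy of the letter Y, and every nonempty open subset of $\mathbb R^n$ with $n\ge2$ contains one. Points on a tripod can exchange places without meeting. Mairhuber (1956) and Curtis (1959) used this fact to rule out Haar systems, and we borrow their device.

**Theorem 4.** *If $\mathcal X$ contains a tripod and $r\ge2$, then every continuous strictly positive definite kernel has*

$$R_T=\Theta(\sqrt T)\qquad\text{and}\qquad R_T^{\rm det}=\Theta(T).$$

*Proof.* By (5) and the boundedness of the loss, only the lower bounds need proof.

Fix $r-2$ distinct points $x_4,\dots,x_{r+1}$ other than the center of the tripod. Let $\psi(x)$ be the normalized component of $\phi(x)$ orthogonal to their feature vectors. On a small tripod around the center, $\psi$ is continuous and $0<\psi(x)^\top\psi(y)<1$ for $x\ne y$.

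Take three distinct points $x_1,x_2,x_3$ on this small tripod, and write $\kappa_{il}=\psi(x_i)^\top\psi(x_l)$. Using the legs as three stacks, move the points continuously to a cyclic permutation of their positions, keeping them distinct. If the smallest of the three numbers $\kappa_{il}$ were unique at all times, it would always belong to the same pair of labels. This contradicts the permutation. So at some time the two smallest are equal, and we fix the points there.

Since all three numbers lie in $(0,1)$, each now exceeds the product of the other two. By the cofactor formula, the inverse of the matrix $(\kappa_{il})$ has negative off-diagonal entries. Let $\boldsymbol A$ be the inverse of the kernel matrix of $x_1,\dots,x_{r+1}$. By the Schur complement formula, its leading $3\times3$ block is the inverse of $(\kappa_{il})$ up to a positive diagonal scaling. Hence $A_{12},A_{13},A_{23}<0$.

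Let $E$ be the span of the $r+1$ feature vectors. A vector $\boldsymbol v\in E$ is determined by the numbers $y_i=\boldsymbol v^\top\phi(x_i)$, which are arbitrary, and $\|\boldsymbol v\|^2=\boldsymbol y^\top\boldsymbol A\boldsymbol y$. For a unit vector $\boldsymbol v$, the projection onto $E\cap\boldsymbol v^\perp$ has loss $y_i^2$ on $x_i$. Conversely, every projection of rank at most $r$ annihilates some unit vector $\boldsymbol v\in E$, and then has loss at least $y_i^2$ on $x_i$.

We build a mixture of projections from the standard triangle example for the semidefinite relaxation of Max Cut. Choose $s_1,s_2,s_3>0$ with $A_{il}s_is_l=-1$ for all three pairs, and let $\zeta=3+\sum_{i\le3}A_{ii}s_i^2$. Define a matrix $\boldsymbol N$ by

$$N_{ii}=s_i^2/\zeta,\qquad N_{il}=-s_is_l/(2\zeta)\qquad(i,l\le3,\ i\ne l),$$

with zeros elsewhere. Then $\boldsymbol N\succeq\boldsymbol 0$ and $\operatorname{tr}(\boldsymbol A\boldsymbol N)=1$. So $\boldsymbol N$ is a convex combination of dyads $\boldsymbol y\boldsymbol y^\top$ with $\boldsymbol y^\top\boldsymbol A\boldsymbol y=1$. The corresponding mixture $\boldsymbol M$ of rank $r$ projections has $\ell(\boldsymbol M,x_i)=N_{ii}$.

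On the box $\{y_i^2\le N_{ii}\text{ for all }i\}$, the convex function $\boldsymbol y^\top\boldsymbol A\boldsymbol y$ is largest at a corner. At the corner with signs $\sigma_1,\sigma_2,\sigma_3$ its value is

$$\frac{\zeta-3-2(\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)}\zeta\le\frac{\zeta-1}\zeta<1.$$

The box therefore misses the compact ellipsoid $\boldsymbol y^\top\boldsymbol A\boldsymbol y=1$. So there is a $\gamma>0$ such that every projection $\boldsymbol P$ of rank at most $r$ satisfies

$$\ell(\boldsymbol P,x_i)\ge\ell(\boldsymbol M,x_i)+\gamma\quad\text{for some }i.\tag{10}$$

Against a deterministic learner, the adversary plays such a point in every trial. The best fixed projection is at least as good as $\boldsymbol M$, so the regret is at least $\gamma T$.

Finally, (10) contradicts the conclusion of Lemma 5 for the domain $\{x_1,\dots,x_{r+1}\}$. This domain must therefore carry a tie, and Lemma 6 gives $R_T=\Omega(\sqrt T)$. □

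The tripod was only used to find three correlations of which each exceeds the product of the other two. For $r=2$ and the kernel $e^{-|x-y|^\beta}$ with $0<\beta<1$, three equally spaced points on a line have this property. So a one-dimensional domain alone does not guarantee the faster rates of Theorem 3.

## 7. Conclusion

Whether online kernel PCA needs to hedge depends on both the kernel and the shape of the domain. For $r\ge2$ and a domain that contains a tripod, randomization is necessary, and the entropic algorithm has the optimal order of regret for each individual continuous strictly positive definite kernel. On an interval, total positivity with $k(a,b)>0$ excludes ties. For the Gaussian and Matérn kernels the rate is then determined by how well $r-1$ observations can screen the two ends from each other.

We treated $r$, the bandwidth and the domain as fixed. Our constants deteriorate quickly as the bandwidth shrinks. Some deterioration is unavoidable, because the feature vectors become almost orthogonal, but we have not determined the sharp dependence. The rates on an interval for Matérn kernels whose smoothness is not a half-integer also remain to be found.

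## References

Abernethy, J., Agarwal, A., Bartlett, P. L., & Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. *Proc. COLT*. arXiv:0903.5328.

Curtis, P. C. (1959). $n$-parameter families and best approximation. *Pacific Journal of Mathematics*, *9*, 1013–1027.

Gantmacher, F. R., & Krein, M. G. (1961). *Oscillation matrices and kernels and small vibrations of mechanical systems*. English translation. Revised edition, AMS Chelsea, 2002.

Garber, D. (2019). On the regret minimization of nonconvex online gradient ascent for online PCA. *Proc. COLT*. arXiv:1809.10491.

Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, *79*, 87–120.

Hopf, E. (1963). An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics*, *12*, 683–692.

Huang, R., Lattimore, T., György, A., & Szepesvári, C. (2017). Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *Journal of Machine Learning Research*, *18*.

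Itzykson, C., & Zuber, J.-B. (1980). The planar approximation II. *Journal of Mathematical Physics*, *21*, 411–421.

Karlin, S. (1968). *Total positivity*. Stanford University Press.

Kuzmin, D., & Warmuth, M. K. (2007). Online kernel PCA with entropic matrix updates. *Proc. 24th ICML*.

Mairhuber, J. C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the AMS*, *7*, 609–615.

Nie, J., Kotłowski, W., & Warmuth, M. K. (2013). Online PCA with optimal regrets. *Proc. ALT*. arXiv:1306.3895.

Schölkopf, B., Smola, A. J., & Müller, K.-R. (1998). Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, *10*, 1299–1319.
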